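# Weight-Sharing Attains the Optimal Approximation Ratio for Tuning Strongly Convex Personalized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight-sharing methods such as FedEx tune the hyperparameters of federated personalization during a single training run. Their objective, the validation loss after local training, is non-convex even when every loss is convex. We determine how well it can be optimized when the training and validation objectives are smooth and strongly convex, with condition numbers $\kappa$ and $\kappa_V$, local training is run to convergence, and the shared weights and hyperparameters enter the training gradient affinely. Let
$$q=\kappa_V\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad C=\Big(\frac{1+q}{1-q}\Big)^2 .$$
If $q<1$, a first-order weight-sharing method with one local training run per client has excess validation risk at most $C$ times the global optimum, plus $O(1/\sqrt\tau)$ after $\tau$ clients. This rate assumes bounded parameters and gradients and has no explicit dependence on dimension. The ratio $C$ is optimal: in dimension $d$, any algorithm that guarantees a smaller one needs $e^{\Omega(d)}$ clients or oracle queries, even with derivatives of all orders. If $q>1$, the same exponential cost is needed for vanishing excess risk, even when some initialization is exactly Bayes-optimal.

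## 1 Introduction

In personalized federated learning (FL), a server sends shared weights to each client, and the client adapts them to its own data. The result depends on hyperparameters, and few deployments can afford a separate federated run for each setting. Khodak et al. [1] proposed FedEx, which borrows weight-sharing from neural architecture search. It interleaves first-order updates of one shared model with exponentiated updates of a distribution over configurations.

The goal of FedEx is to minimize the validation loss of the adapted models, jointly over weights and configuration. Its guarantee concerns a different quantity: a regret bound for tuning the step-size, given access to each client's optimum. The validation objective is non-convex, and first-order weight updates do not follow its gradient. This leaves two questions. How close to the global optimum can a single run get? And would exact hypergradients, restarts or additional training runs get closer?

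We answer both for smooth, strongly convex problems in which the tuned parameters enter the local training gradient affinely.

1. **A global guarantee.** We score each configuration by the inner product of its training gradient with the validation gradient, both taken at the personalized model. If $q<1$, a single run then matches the best weights and hyperparameters up to the factor $C$ and a vanishing term (Theorem 4.1). The factor multiplies only the excess over the Bayes risk.
2. **Optimality among all algorithms.** No algorithm with subexponentially many clients and oracle queries has a better worst-case factor, even if it may output models that no hyperparameter setting produces (Theorem 5.1).
3. **A sharp threshold.** The condition $q<1$ is equivalent to
$$(\sqrt\kappa-1)(\sqrt{\kappa_V}-1)<2 .$$
Below this threshold, weight-sharing reaches the Bayes risk whenever some setting does. Strictly above it, every algorithm can need exponential cost to do so. Squared-error validation with known, nonsingular feature second moments is always below the threshold after preconditioning.

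**Related Work.** Analyses of gradient-based meta-learning, including that of FedEx, often optimize a convex upper bound on a client's loss [1, 2, 3]. Such a bound need not be close to the loss of the best tuned method. The true objective is convex for one sufficiently small gradient step, under strong convexity and a Lipschitz Hessian [4]. Beyond that regime, the standard guarantees in meta-learning and bilevel optimization are for stationary points [5, 6, 7, 8].

The update we analyze is not new. On the weights it is first-order MAML [9]. On the hyperparameters it is the hypergradient with the inverse Hessian dropped [10, 11], and exponentiated updates with such scores have been used to weight data domains [12]. Earlier analyses bound its error relative to the true gradient or show that it is a descent direction [13, 14]. Our contribution is its global guarantee and the proof that this guarantee is optimal.

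The closest ideas come from two other areas. Isotron and GLMtron learn monotone single-index models by perceptron-like steps [15, 16], and related methods give constant-factor agnostic guarantees for bi-Lipschitz links [17]. We follow their idea of a monotonicity argument, with a local training problem in place of the link. Inverse optimization also exploits linearity in the parameters of an objective [18, 19], and related convex majorants exist for bilevel learning [20]. Aswani et al. [21] show that standard convex formulations are inconsistent with noisy observations, and obtain consistency by enumeration or nonparametric smoothing. Our score is linear in the validation gradient, so noise introduces no bias.

For matrices, the condition $q<1$ is Gustafson's angle criterion for a product of positive operators to be accretive [22]. Our upper bound uses interpolation inequalities in the style of performance estimation [23]. Our lower bound uses hidden random directions, in the tradition of [24].

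## 2 Federated Hyperparameter Optimization as a Bilevel Problem

**Local Training.** Let $\theta$ collect everything the server learns, both weights and hyperparameters. It ranges over a compact convex set $\Theta\subset\mathbb R^n$. One client arrives in each round $t=1,\dots,\tau$. Its training data define a differentiable, strongly convex objective $f_t(\cdot\,;\theta)$ on $\mathbb R^d$, and its personalized model is
$$\mathrm{Loc}_t(\theta)=\arg\min_v f_t(v;\theta).$$
Gradients of $f_t$ are always taken in $v$. We assume throughout that **$\nabla f_t(v;\theta)$ is affine in $\theta$**.

The main example is a search over $k$ configurations with proximal fine-tuning. Configuration $j$ gives client $t$ a convex loss $L_{tj}$. It may encode a weight decay, a dropout rate, a data augmentation, or a multiplier on the loss, which acts as an implicit step-size. With $\theta=(\pi,w)$, where $\pi$ is a distribution on $[k]$ and $w\in\mathcal W$ is the shared initialization, set
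$$f_t(v;\pi,w)=\sum_{j=1}^k\pi_jL_{tj}(v)+\tfrac12\|v-w\|^2. \tag{1}$$
A second example is $f_t(v;\theta)=\lambda L_t(v)+\frac12v^\top Qv-\langle b,v\rangle$ with $\theta=(\lambda,Q,b)$. It covers per-layer and full-matrix regularization around a learned center.

**Validation and Excess Risk.** Client $t$ has a validation risk $F_t$, and we write
$$\mathcal E_t(v)=F_t(v)-\min F_t .$$
After producing a model $v_t$, the client computes a vector $g_t$. Its conditional mean, given the earlier rounds, $f_t$, $F_t$ and the client's computation so far, is $\nabla F_t(v_t)$. We assume all expectations below are finite. This model covers two settings.

- *Worst case.* The clients are arbitrary, $F_t$ is the empirical validation loss, and $g_t$ is its gradient.
- *Statistical.* The clients are i.i.d., $g_t$ is again the empirical validation gradient, and $F_t$ is the conditional expectation of the validation loss given the training data. Then $\mathbb E\min F_t$ is the Bayes risk: the least risk of any map from training data to models.

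We compare
$$\bar{\mathcal E}_\tau=\frac1\tau\sum_{t=1}^\tau\mathbb E\,\mathcal E_t(v_t)\qquad\text{with}\qquad\bar{\mathcal E}_\tau(\theta)=\frac1\tau\sum_{t=1}^\tau\mathbb E\,\mathcal E_t(\mathrm{Loc}_t(\theta)). \tag{2}$$
Up to an additive constant, the second quantity is the weight-sharing objective of [1] for this form of local training.

In the statistical setting its minimum can be zero even with noisy data. For instance, consider linear regression with Gaussian noise and a Gaussian prior on client parameters. The posterior mean minimizes an objective of the second form above.

**Conditioning.** Before validation, each client may choose a matrix $P_t\succ0$. The default is $P_t=I$. In the norm $\|v\|_{P_t}^2=v^\top P_tv$, we assume that

- $F_t$ is $m$-strongly convex and $M$-smooth;
- for the comparator $\theta$, the function $f_t(\cdot\,;\theta)$ is $\mu$-strongly convex and $\beta$-smooth.

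These constants are common to all clients, but $\mu$ and $\beta$ may depend on the comparator. Put $\kappa=\beta/\mu$ and $\kappa_V=M/m$, and define
$$q=\kappa_V\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad C(\kappa,\kappa_V)=\begin{cases}\big(\frac{1+q}{1-q}\big)^2&\text{if }q<1,\\ \infty&\text{if }q\ge1.\end{cases} \tag{3}$$

**Why Descent Is Not Enough.** Two natural approaches have bad local minima even when $\kappa_V=1$ and the optimum is zero.

The first is the stochastic relaxation of FedEx, in which each client samples one configuration. Let $a_t$ be uniform on $\{\pm1\}$ and let $F_t(v)=\frac12(v-a_t)^2$. In (1), take $L_{t1}=0$ and $L_{t2}(v)=(2-a_t)v$. If configuration 2 is sampled with probability $x$, the risk is
$$(1-x)\frac{w^2+1}2+x\frac{(w-2)^2}2 .$$
This has a strict local minimum of value $\frac12$ at $(x,w)=(0,0)$, and it vanishes at $(1,2)$.

The second is descent on (2) with exact hypergradients. Take $F(v)=\frac12\|v\|^2$, $v_0=(1,0)$, $\theta\in[0,1]$ and
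$$f(v;\theta)=\frac{1-\theta}2\|v-v_0\|_{A_0}^2+\frac\theta2\|v\|_{A_1}^2,\qquad A_0=\begin{pmatrix}5&-2\\-2&1\end{pmatrix},\quad A_1=\begin{pmatrix}1&-2\\-2&5\end{pmatrix}.$$
At $\theta=0$ the risk is $\frac12$ and its derivative is $-v_0^\top A_0^{-1}A_1v_0=3$. So $\theta=0$ is a strict local minimum, while $\theta=1$ has risk zero.

## 3 Weight-Sharing by Gradient Alignment

**The Method.** A client trains once, with the current $\theta_t$. It then measures, for every $\theta$, whether a further training step under $\theta$ would reduce its validation loss. This score is affine in $\theta$, so the server faces an online linear optimization problem.

> **Algorithm 1.** Input: an online linear optimization method over $\Theta$.
>
> For each round $t=1,\dots,\tau$:
> 1. The server sends the method's current iterate $\theta_t$ to the client.
> 2. The client computes an approximate minimizer $v_t$ of $f_t(\cdot\,;\theta_t)$.
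> 3. The client computes $g_t$ and returns the gradient of the affine function
> $$\ell_t(\theta)=-\big\langle P_t^{-1}g_t,\ \nabla f_t(v_t;\theta)\big\rangle .$$
> 4. The server updates the method with the loss $\ell_t$.

If $P_t$ is the training Hessian and $v_t$ is exact, then $\nabla\ell_t$ is the usual stochastic hypergradient. Our analysis also allows the identity or the validation Hessian.

**Comparison with FedEx.** For problem (1) with $P_t=I$, use projected gradient descent on $w$ and exponentiated gradient on $\pi$:
$$w_{t+1}=\Pi_{\mathcal W}(w_t-\alpha g_t),\qquad\pi_{t+1,j}\propto\pi_{t,j}\exp\big(\eta\langle g_t,\tilde\nabla L_{tj}(v_t)\rangle\big). \tag{4}$$
Here $\tilde\nabla L_{tj}(v_t)$ is a fresh unbiased mini-batch gradient.

As in FedEx, there is one shared model, and each message consists of one weight vector and at most $k$ scalars. There are three differences.

- Local SGD can minimize (1) by resampling $j\sim\pi_t$ at every step, whereas FedEx samples once per client.
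- Configurations are scored by gradient alignment rather than validation loss.
- The shared weights follow the validation gradient rather than the average of local models.

The client pays for one training run, one validation gradient and $k$ mini-batch gradients.

**Limitations.** The method tunes the local objective. It does not tune the momentum or epoch count of an early-stopped solver. In (1) it learns a mixture of configurations, which need not be a single one. Our guarantees require strong convexity and do not cover general deep networks.

## 4 Theoretical Analysis of Weight-Sharing

Write $\mathrm{Reg}_\tau(\theta)=\mathbb E\sum_{t=1}^\tau(\ell_t(\theta_t)-\ell_t(\theta))$ for the server's regret.

**Theorem 4.1.** *In the setting of Section 2, run Algorithm 1 and suppose that, for every $t$,*
$$\mathbb E\|g_t\|_{P_t^{-1}}^2\le G^2,\qquad\mathbb E\|\nabla f_t(v_t;\theta_t)\|_{P_t^{-1}}^2\le\zeta^2 .$$
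*Then every $\theta\in\Theta$ with $C=C(\kappa,\kappa_V)<\infty$ satisfies*
$$\bar{\mathcal E}_\tau\ \le\ C\,\bar{\mathcal E}_\tau(\theta)+\sqrt{\frac C{\mu\beta}}\left(\frac{\mathrm{Reg}_\tau(\theta)}\tau+G\zeta\right).$$

The proof is in Appendix A. Its main step shows that, whenever $v_t$ has more than $C$ times the excess risk of $\mathrm{Loc}_t(\theta)$, the training gradient of $\theta$ at $v_t$ is aligned with the validation gradient. This holds however far $\theta$ is from $\theta_t$. A no-regret server cannot leave such alignment on average.

If $\Theta$ has diameter $D$ and $\mathbb E\|\nabla\ell_t\|^2\le\Lambda^2$, projected gradient descent gives $\mathrm{Reg}_\tau(\theta)\le D\Lambda\sqrt\tau$ [25]. The server then needs no condition number, and the theorem holds for all comparators at once. In the statistical setting, $\bar{\mathcal E}_\tau$ is also the expected excess risk of a uniformly chosen iterate on a new client, using the same local solver. For a finite search space we obtain the following.

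**Corollary 4.2.** *Consider (1) with $P_t=I$ and $\operatorname{diam}\mathcal W\le D$. Suppose $\|g_t\|\le G$, $\|\tilde\nabla L_{tj}(v_t)\|\le\Gamma$ for all $t,j$, and local training has accuracy $\zeta$ as above. Run (4) with $\alpha=D/(G\sqrt\tau)$ and $\eta=\sqrt{2\log k/\tau}/(G\Gamma)$, starting from uniform $\pi_1$.*

*Let $j$ be any configuration whose losses $L_{tj}$ are $b_j$-smooth with $C_j=C(1+b_j,\kappa_V)<\infty$. Then, for every $w\in\mathcal W$,*
$$\bar{\mathcal E}_\tau\le C_j\,\bar{\mathcal E}_\tau(j,w)+\sqrt{C_j}\,G\left(\frac{D+\Gamma\sqrt{2\log k}}{\sqrt\tau}+\zeta\right).$$

Each configuration is compared at its own best initialization, although the algorithm maintains only one. Training contributes the term $D$, and tuning adds the term $\Gamma\sqrt{2\log k}$.

When $n$ is moderate, a second-order server gives a faster rate.

**Corollary 4.3.** *In Theorem 4.1, suppose $\zeta=0$, $\operatorname{diam}\Theta\le D$, and almost surely $\|g_t\|_{P_t^{-1}}\le G$ and $\|\nabla\ell_t\|\le\Lambda$. For $\varepsilon\in(0,\frac12]$ and $\tau\ge2$, the online Newton method of Appendix A gives*
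$$\bar{\mathcal E}_\tau\le\frac{C+\varepsilon}{1-\varepsilon}\,\bar{\mathcal E}_\tau(\theta)+O\Big(\frac{n\log\tau}{\varepsilon\tau}\Big).$$
*The hidden constant depends only on $G,\Lambda,D,\mu,\beta,m,M$. The method is tuned using these quantities and $\varepsilon$.*

**Squared-Error Validation.** Suppose each $F_t$ is quadratic and the client knows its Hessian, as in linear regression with known, nonsingular feature second moments. Taking $P_t$ to be this Hessian gives $\kappa_V=1$. Then
$$C=\frac{(\kappa+1)^2}{4\kappa},\qquad\sqrt{\frac C{\mu\beta}}\le\frac1\mu .$$
The ratio is the Kantorovich constant and is finite for every $\kappa$. If some setting is Bayes-optimal, Theorem 4.1 gives
$$\bar{\mathcal E}_\tau\le\frac1\mu\Big(\frac{\mathrm{Reg}_\tau(\theta)}\tau+G\zeta\Big).$$
The training losses need not be quadratic for this to hold. In particular, with exact local training, Algorithm 1 has vanishing average excess risk on both examples at the end of Section 2, from any starting point.

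**Moderate Fine-Tuning.** An implicit step of size at most $1/b$ on a $b$-smooth loss has $\kappa\le2$. In this range $C\le9/8$ when $\kappa_V=1$, and $C<1.61$ when $\kappa_V\le4$. The ratio stays finite for all $\kappa_V<17+12\sqrt2\approx33.97$.

## 5 A Matching Lower Bound

We now allow far more than a single run. An *oracle algorithm* draws i.i.d. clients and adaptively queries their training losses and empirical validation losses. It may query any drawn client at any point, and it receives the value and derivatives of all orders. It has unlimited computation and may be randomized. Finally it outputs an arbitrary model for the last client drawn.

This model includes implicit differentiation, restarts, ensembles and black-box search. The bound holds even when the initialization is the only parameter to tune.

**Theorem 5.1.** *Fix $\kappa>1$, $\kappa_V\ge1$ and a finite $C_0$ with $1\le C_0<C(\kappa,\kappa_V)$. There are positive constants $c,d_0,\Delta,R,\sigma$, depending only on these three numbers, with the following property.*

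*For every $d\ge d_0$ and every oracle algorithm using at most $e^{cd}$ clients and queries, there is a client distribution such that:*

1. *The local objective is $f(v;w)=L(v)+\frac12\|v-w\|^2$, where $L$ is convex and $(\kappa-1)$-smooth.*
2. *The empirical validation losses are $1$-strongly convex and $\kappa_V$-smooth, and their gradients have conditional variance $\sigma^2$ given the training data.*
3. *The algorithm's expected excess risk is at least $\Delta$.*
4. *Some $w$ with $\|w\|\le R$ has excess risk at most $\Delta/C_0$. If $q>1$, it has excess risk zero.*

The proof is in Appendix B. For each client, the useful curvature is hidden near a plane containing a common secret direction. The validation gradients that the algorithm can reach are essentially independent of that direction.

On these instances, Algorithm 1 over the ball of radius $R$ satisfies Theorem 4.1 with $G$, $D$ and $\Lambda$ independent of $d$. Thus, for $q<1$, ratio $C$ is attainable to any fixed additive accuracy with a number of clients independent of $d$. Every smaller ratio has exponential cost. The lower bound concerns excess risk in the statistical setting, with a large constant noise level. It does not rule out better ratios for explicit loss families.

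## 6 Conclusion

For smooth, strongly convex personalization with affine dependence on the tuned parameters, the best worst-case approximation ratio achievable with subexponentially many queries is $C(\kappa,\kappa_V)$. One first-order weight-sharing run attains it whenever it is finite. It remains open whether similar guarantees hold for the hyperparameters of early-stopped SGD, and what the optimal ratio is for explicit models such as logistic regression.

## References

[1] M. Khodak, R. Tu, T. Li, L. Li, M.-F. Balcan, V. Smith, A. Talwalkar. Federated hyperparameter tuning: Challenges, baselines, and connections to weight-sharing. NeurIPS, 2021.

[2] M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.

[3] G. Denevi, C. Ciliberto, R. Grazzi, M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. ICML, 2019.

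[4] C. Finn, A. Rajeswaran, S. Kakade, S. Levine. Online meta-learning. ICML, 2019.

[5] A. Fallah, A. Mokhtari, A. Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. AISTATS, 2020.

[6] A. Rajeswaran, C. Finn, S. Kakade, S. Levine. Meta-learning with implicit gradients. NeurIPS, 2019.

[7] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

[8] D. A. Tarzanagh, M. Li, C. Thrampoulidis, S. Oymak. FedNest: Federated bilevel, minimax, and compositional optimization. ICML, 2022.

[9] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[10] J. Luketina, M. Berglund, K. Greff, T. Raiko. Scalable gradient-based tuning of continuous regularization hyperparameters. ICML, 2016.

[11] J. Lorraine, P. Vicol, D. Duvenaud. Optimizing millions of hyperparameters by implicit differentiation. AISTATS, 2020.

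[12] S. Fan, M. Pagliardini, M. Jaggi. DoGE: Domain reweighting with generalization estimation. ICML, 2024.

[13] J. Bolte, E. Pauwels, S. Vaiter. One-step differentiation of iterative algorithms. NeurIPS, 2023.

[14] S. W. Fung, H. Heaton, Q. Li, D. McKenzie, S. Osher, W. Yin. JFB: Jacobian-free backpropagation for implicit networks. AAAI, 2022.

[15] A. T. Kalai, R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. COLT, 2009.

[16] S. Kakade, A. T. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.

[17] A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos. Agnostically learning single-index models using omnipredictors. NeurIPS, 2023.

[18] A. Bärmann, S. Pokutta, O. Schneider. Emulating the expert: Inverse optimization through online learning. ICML, 2017.

[19] P. Mohajerin Esfahani, S. Shafieezadeh-Abadeh, G. Hanasusanto, D. Kuhn. Data-driven inverse optimization with imperfect information. Mathematical Programming, 2018.

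[20] J. Geiping, M. Moeller. Parametric majorization for data-driven energy minimization methods. ICCV, 2019.

[21] A. Aswani, Z.-J. Shen, A. Siddiq. Inverse optimization with noisy data. Operations Research, 2018.

[22] K. Gustafson. The angle of an operator and positive operator products. Bulletin of the AMS, 1968.

[23] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming, 2017.

[24] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[25] E. Hazan. Introduction to online convex optimization. Foundations and Trends in Optimization, 2016.

[26] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[27] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[28] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

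## A Proofs for Section 4

We use the following fact [26, Theorem 2.1.5]. If $\psi$ is convex and $s$-smooth on $\mathbb R^d$ with $s>0$, then
$$\psi(x)\ge\psi(y)+\langle\nabla\psi(y),x-y\rangle+\frac1{2s}\|\nabla\psi(x)-\nabla\psi(y)\|^2 . \tag{5}$$

### A.1 The Alignment Inequality

**Lemma A.1.** *Let $f$ be $\mu$-strongly convex and $\beta$-smooth with minimizer $u$. Let $F$ be $m$-strongly convex and $M$-smooth. If $C=C(\beta/\mu,M/m)<\infty$, then for every $v$,*
$$F(v)-\min F\ \le\ C\,\big(F(u)-\min F\big)+\sqrt{\frac C{\mu\beta}}\ \langle\nabla F(v),\nabla f(v)\rangle .$$

*Proof.* If $\mu=\beta$, then $C=1$ and $\nabla f(v)=\mu(v-u)$, so the claim is convexity of $F$. Otherwise put
$$p=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad s=q-p,\qquad\rho=\frac{1-q}{1+q}=C^{-1/2}.$$
Then $0<p\le q<1$ and $0<\rho<1$.

The claim is invariant under translating both functions, adding a constant to $F$, and multiplying $F$ by a positive number. We may therefore assume that $F$ has minimum $0$ at the origin, is $p$-strongly convex and is $q$-smooth. Write $g=\nabla F(v)$ and $\delta=v-u$. We must show
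$$F(u)-\rho^2F(v)+\frac\rho{\sqrt{\mu\beta}}\langle g,\nabla f(v)\rangle\ge0. \tag{6}$$

*The training term.* Apply (5) to $f-\frac\mu2\|\cdot\|^2$ at $(u,v)$ and at $(v,u)$, and add the two inequalities. Completing the square and using $\nabla f(u)=0$ gives
$$\Big\|\nabla f(v)-\frac{\beta+\mu}2\delta\Big\|\le\frac{\beta-\mu}2\|\delta\| .$$
We have $\frac{\beta+\mu}{2\sqrt{\mu\beta}}=\frac{1+p}{1-p}$ and $\frac{\beta-\mu}{2\sqrt{\mu\beta}}=\frac{2\sqrt p}{1-p}$. By Cauchy–Schwarz and AM–GM,
$$\begin{aligned}\frac{\langle g,\nabla f(v)\rangle}{\sqrt{\mu\beta}}&\ge\frac{(1+p)\langle g,\delta\rangle-2\sqrt p\,\|g\|\|\delta\|}{1-p}\\&\ge\frac1{1-p}\Big[(1+p)\langle g,\delta\rangle-\frac{p(1+q)}2\|\delta\|^2-\frac2{1+q}\|g\|^2\Big].\end{aligned} \tag{7}$$

*The validation terms.* The function $\psi=F-\frac p2\|\cdot\|^2$ is convex and $s$-smooth, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Suppose first that $s>0$. Define $z=\nabla\psi(v)/s$, so that $g=pv+sz$. Three instances of (5) give
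$$\psi(u)\ge\psi(v)-s\langle z,\delta\rangle+\frac{\|\nabla\psi(u)-sz\|^2}{2s},\qquad\psi(u)\ge\frac{\|\nabla\psi(u)\|^2}{2s},\qquad\psi(v)\ge\frac s2\|z\|^2 .$$
Add them with weights $\rho$, $1-\rho$ and $\rho(1-\rho)$. Since $\rho\|x-y\|^2+(1-\rho)\|x\|^2\ge\rho(1-\rho)\|y\|^2$ for all $x,y$, we obtain
$$\psi(u)-\rho^2\psi(v)\ge\rho(1-\rho)s\|z\|^2-\rho s\langle z,\delta\rangle .$$
If $s=0$, then $\psi=0$ and the same inequality holds with $z=0$. In both cases,
$$F(u)-\rho^2F(v)\ge\frac p2\big(\|v-\delta\|^2-\rho^2\|v\|^2\big)+\rho(1-\rho)s\|z\|^2-\rho s\langle z,\delta\rangle . \tag{8}$$

*Completing the square.* Add (8) to $\rho$ times (7) and substitute $g=pv+sz$. The left side is that of (6). The right side is a quadratic form in $v,\delta,z$. Put $N=\frac{ps}{2(1-p)}\ge0$. Using $1+\rho=\frac2{1+q}$ and $1-\rho=\frac{2q}{1+q}$, its coefficients are as follows.

| Term | Coefficient | Simplified |
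|---|---|---|
| $\langle\delta,\delta\rangle$ | $\frac p2-\frac{p(1-q)}{2(1-p)}$ | $N$ |
| $\langle v,v\rangle$ | $\frac{p(1-\rho^2)}2-\frac{2\rho p^2}{(1-p)(1+q)}$ | $(1+\rho)^2N$ |
| $\langle z,z\rangle$ | $\rho(1-\rho)s-\frac{2\rho s^2}{(1-p)(1+q)}$ | $4\rho^2N$ |
| $\langle v,\delta\rangle$ | $-p+\frac{\rho p(1+p)}{1-p}$ | $-2(1+\rho)N$ |
| $\langle z,\delta\rangle$ | $-\rho s+\frac{\rho s(1+p)}{1-p}$ | $4\rho N$ |
| $\langle v,z\rangle$ | $-\frac{4\rho ps}{(1-p)(1+q)}$ | $-4\rho(1+\rho)N$ |

The form therefore equals $N\|(1+\rho)v-\delta-2\rho z\|^2\ge0$. This proves (6). ∎

### A.2 Proof of Theorem 4.1

Let $u_t=\mathrm{Loc}_t(\theta)$. Apply Lemma A.1 in the coordinates $P_t^{1/2}v$ to get
$$\mathcal E_t(v_t)\le C\,\mathcal E_t(u_t)+\sqrt{\frac C{\mu\beta}}\ \big\langle P_t^{-1}\nabla F_t(v_t),\nabla f_t(v_t;\theta)\big\rangle .$$
Since $g_t$ is conditionally unbiased, the inner product has expectation $-\mathbb E\,\ell_t(\theta)$. Cauchy–Schwarz gives $\mathbb E|\ell_t(\theta_t)|\le G\zeta$. Hence
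$$-\mathbb E\sum_t\ell_t(\theta)=\mathrm{Reg}_\tau(\theta)-\mathbb E\sum_t\ell_t(\theta_t)\le\mathrm{Reg}_\tau(\theta)+\tau G\zeta .$$
Sum the first inequality over $t$, take expectations and divide by $\tau$. ∎

### A.3 Proof of Corollary 4.2

Up to a term independent of $(\pi,w)$,
$$\ell_t(\pi,w)=\langle g_t,w\rangle-\sum_j\pi_j\langle g_t,\nabla L_{tj}(v_t)\rangle .$$
Replacing $\nabla L_{tj}$ by its fresh unbiased estimate leaves the expected regret unchanged.

Projected gradient descent has regret at most $DG\sqrt\tau$ on the first part [25]. The second part is an experts problem with losses in $[-G\Gamma,G\Gamma]$, where exponential weights has regret at most $G\Gamma\sqrt{2\tau\log k}$ [27, Theorem 2.2]. Apply Theorem 4.1 with $\mu=1$ and $\beta=1+b_j\ge1$. ∎

### A.4 Proof of Corollary 4.3

For $\eta>0$, define
$$A_t=\frac I{\eta D^2}+\eta\sum_{i\le t}\nabla\ell_i\nabla\ell_i^\top .$$
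Let $\theta_{t+1}$ be the projection of $\theta_t-A_t^{-1}\nabla\ell_t$ onto $\Theta$ in the norm $\|\cdot\|_{A_t}$. With $r_t=\ell_t(\theta_t)-\ell_t(\theta)$, the projection inequality gives
$$2r_t\le\|\theta_t-\theta\|_{A_t}^2-\|\theta_{t+1}-\theta\|_{A_t}^2+\|\nabla\ell_t\|_{A_t^{-1}}^2 .$$
Sum over $t$ and use $\eta\|\nabla\ell_t\|_{A_t^{-1}}^2\le\log(\det A_t/\det A_{t-1})$, as in [28]:
$$\sum_tr_t\le\frac\eta2\sum_tr_t^2+\frac{1+n\log(1+\eta^2D^2\Lambda^2\tau)}{2\eta}.$$
Since $\zeta=0$, we have $\ell_t(\theta_t)=0$ almost surely. Smoothness of $f_t(\cdot\,;\theta)$ and strong convexity of $F_t$ then give
$$r_t^2\le G^2\beta^2\|v_t-u_t\|_{P_t}^2\le\frac{4G^2\beta^2}m\big(\mathcal E_t(v_t)+\mathcal E_t(u_t)\big).$$
Choose $\eta=\frac{\varepsilon m}{2G^2\beta^2}\sqrt{\mu\beta/C}$. Theorem 4.1 yields
$$\bar{\mathcal E}_\tau\le C\,\bar{\mathcal E}_\tau(\theta)+\varepsilon\big(\bar{\mathcal E}_\tau+\bar{\mathcal E}_\tau(\theta)\big)+O\Big(\frac{n\log\tau}{\varepsilon\tau}\Big),$$
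and rearranging proves the claim. ∎

## B Proof of Theorem 5.1

All constants chosen below are independent of $d$.

### B.1 An Extremal Instance in the Plane

Choose $\kappa_0\in(1,\kappa)$ and $\kappa_1\in[1,\kappa_V]$, with $\kappa_1<\kappa_V$ unless $\kappa_V=1$. Put
$$r=\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1},\qquad q_0=\kappa_1r^2,\qquad\rho_0=\frac{1-q_0}{1+q_0}.$$
If $q\le1$, take $(\kappa_0,\kappa_1)$ close enough to $(\kappa,\kappa_V)$ that $C_0\rho_0^2<1$. If $q>1$, use continuity to take $q_0=1$, so that $\rho_0=0$. In either case, fix $\varepsilon\in(0,\frac14)$ with $C_0\rho_0^2\le1-3\varepsilon$.

Let $x_\pm=(1,\pm r)/\sqrt{1+r^2}$. The cosine of the angle between these vectors is $2\sqrt{\kappa_0}/(1+\kappa_0)$. The matrix $\operatorname{diag}(1,\kappa_0)$ turns $(\sqrt{\kappa_0},1)$ through exactly this angle. After an orthogonal conjugation and a rescaling, we obtain a symmetric matrix $A$ with spectrum in $(1,\kappa)$ that maps $x_+$ to a multiple of $x_-$.

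Let $H$ be a multiple of $\operatorname{diag}(1,\kappa_1)$ with spectrum in $(1,\kappa_V)$, or let $H=I$ if $\kappa_V=1$. In the inner product defined by $H$, the cosine between $x_+$ and $x_-$ is $\rho_0$.

Let $y_0$ be a Euclidean unit vector orthogonal to $x_-$, and put
$$a_0=H^{-1}y_0,\qquad\Delta_0=\tfrac12\|a_0\|_H^2 .$$
Then $a_0$ is $H$-orthogonal to $x_-$. Since we are in two dimensions, the $H$-sine between $a_0$ and $x_+$ is $\rho_0$. So the $H$-orthogonal projection $u_0$ of $a_0$ onto the line through $x_+$ satisfies
$$\tfrac12\|u_0-a_0\|_H^2=\rho_0^2\Delta_0 . \tag{9}$$
Because $\rho_0<1$, we have $u_0\ne0$, and $Au_0=\omega x_-$ for some $\omega\ne0$. Change orthonormal coordinates so that $x_-=(1,0)$ and $y_0=(0,1)$. The second coordinate of $u_0$ is then nonzero.

We need this instance to tolerate small changes in $y_0$. For $y$ near $y_0$, define
$$a_y=H^{-1}y,\qquad u_y=u_0+a_y-a_0,\qquad b_y=(\omega,0)-Au_y,$$
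$$A_y=A+\frac{b_yu_y^\top+u_yb_y^\top}{\|u_y\|^2}-\frac{\langle b_y,u_y\rangle\,u_yu_y^\top}{\|u_y\|^4}.$$
The matrix $A_y$ is symmetric and continuous in $y$. It satisfies $A_{y_0}=A$ and $A_yu_y=(\omega,0)$.

Fix a closed ball $Y$ around $y_0$, of positive radius at most $\frac12$, on which

- the spectrum of $A_y$ lies in $(1,\kappa)$;
- the second coordinate of $u_y$ is nonzero;
- $\frac12\|a_y\|_H^2\ge(1-\varepsilon)\Delta_0$.

### B.2 Hiding a Quadratic

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $c_0$ bound $|\chi'|$ and $|\chi''|$. Let $K\ge1$ and $\nu=e^{-2K}$.

Take $U\in\mathbb R^{d\times2}$ with orthonormal columns, a symmetric $2\times2$ matrix $S$, and $\gamma>0$. Writing $x=U^\top v$, define
$$\Phi_{U,S,\gamma}(v)=\frac\gamma2\|v\|^2+\chi\Big(\frac{\lambda(v)}K\Big)\cdot\frac12x^\top(S-\gamma I)x,\qquad\lambda(v)=\log\frac{\sqrt{1+\|v\|^2}}{\|x\|},$$
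where the second term is zero if $x=0$.

**Lemma B.1.** *The function $\Phi=\Phi_{U,S,\gamma}$ is infinitely differentiable, and:*

1. *$\Phi(v)=\frac\gamma2\|v\|^2$ on the open set $\{v:\|U^\top v\|<\nu\sqrt{1+\|v\|^2}\}$.*
2. *If $\sqrt{1+\|x\|^2}<e^K\|x\|$, then $\Phi(Ux)=\frac12x^\top Sx$ and $\nabla\Phi(Ux)=USx$.*
3. *$\|\nabla^2\Phi(v)-\gamma I\|\le(1+7c_0/K)\|S-\gamma I\|$ for all $v$.*

*Proof.* The cutoff is zero on the set in (1), which contains every point with $x=0$. This proves (1) and smoothness. The cutoff equals one near each point in (2), which proves (2).

For (3), we may assume $x\ne0$. Direct differentiation gives $\|\nabla\lambda\|\le2/\|x\|$ and $\|\nabla^2\lambda\|\le2/\|x\|^2$. So the cutoff has gradient norm at most $2c_0/(K\|x\|)$ and Hessian norm at most $6c_0/(K\|x\|^2)$.

With $E=\|S-\gamma I\|$, the quadratic factor has absolute value at most $E\|x\|^2/2$, gradient norm at most $E\|x\|$, and Hessian norm at most $E$. The product rule gives the bound $E(1+4c_0/K+3c_0/K)$. ∎

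Put $\gamma=(1+\kappa)/2$ and $\gamma_V=(1+\kappa_V)/2$. By compactness of $Y$, we can fix $K$ so large that, for all $y\in Y$:

- the Hessians of $\Phi_{U,A_y,\gamma}$ have spectrum in $[1,\kappa]$;
- the Hessians of $\Phi_{U,H,\gamma_V}$ have spectrum in $[1,\kappa_V]$;
- Lemma B.1(2) applies at $x=u_y$ and at $x=a_y$;
- $\nu^2\le\varepsilon\Delta_0$.

When $\kappa_V=1$, the second condition holds because $H=\gamma_VI$. Set $\sigma=16/\nu$ and $R=|\omega|$.

### B.3 The Client Distribution

The distribution is indexed by a unit vector $h\in\mathbb R^d$. For $e\in\mathbb R^d$, let $U$ be the Gram–Schmidt orthonormalization of $(h,e)$, and let $y=U^\top e$. Thus $e=Uy$.

A client draws $e\sim\mathcal N(0,I/d)$ conditioned on $y\in Y$, and independently draws $z\sim\mathcal N(0,I/d)$. Its training loss and empirical validation loss are
$$L(v)=\Phi_{U,A_y,\gamma}(v)-\tfrac12\|v\|^2,\qquad\hat F(v)=\Phi_{U,H,\gamma_V}(v)-\langle\xi,v\rangle,\qquad\xi=e+\sigma z .$$
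Consider $w^*=\omega h$. By Lemma B.1(2),
$$\nabla f(Uu_y;w^*)=UA_yu_y-\omega h=0,$$
so $\mathrm{Loc}(w^*)=Uu_y$.

For fixed $h$, this point determines both $U$ and $u_y$, because the second coordinate of $u_y$ has a constant nonzero sign on $Y$. Hence $L$ determines $e$. The conditional validation risk given the training data is therefore
$$F(v)=\Phi_{U,H,\gamma_V}(v)-\langle e,v\rangle .$$
Claims 1 and 2 of the theorem follow.

By Lemma B.1(2), $F$ is minimized at $Ua_y$, and
$$\min F=-\tfrac12\|a_y\|_H^2\le-(1-\varepsilon)\Delta_0 . \tag{10}$$
By the same lemma and (9), every client satisfies
$$F(Uu_y)-\min F=\tfrac12\|u_y-a_y\|_H^2=\rho_0^2\Delta_0 .$$
Set $\Delta=(1-3\varepsilon)\Delta_0$. Then $\rho_0^2\Delta_0\le\Delta/C_0$, and $\rho_0=0$ when $q>1$. This proves claim 4.

### B.4 No Algorithm Finds the Plane

Let the algorithm use at most $N$ clients and $N$ queries, and draw $h$ uniformly from the unit sphere.

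Consider an idealized execution. Draw $e_1,\dots,e_N$ and $z_1,\dots,z_N$ independently from $\mathcal N(0,I/d)$, with no conditioning, and put $\xi_t=e_t+\sigma z_t$. Answer queries to client $t$ using the functions
$$\frac{\gamma-1}2\|v\|^2\qquad\text{and}\qquad\frac{\gamma_V}2\|v\|^2-\langle\xi_t,v\rangle .$$
Treat the final output as one more query.

Condition on all the $\xi_t$ and on the algorithm's random bits. Every query of the idealized execution is now fixed, as is the client it addresses. The vector $h$ is still uniform, and
$$e_t\sim\mathcal N\Big(\frac{\xi_t}{1+\sigma^2},\ \frac{\sigma^2}{1+\sigma^2}\cdot\frac Id\Big).$$
Gaussian and spherical concentration, with a union bound, give a constant $c'>0$ such that, for large $d$, the following all hold with probability at least $1-(4N+2)e^{-c'd}$:

- every client has $y_t\in Y$ and $\|\xi_t\|\le2\sqrt{1+\sigma^2}$;
- every query $v$, addressed to client $t$, satisfies
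$$|\langle h,v\rangle|\le\frac\nu8\|v\|,\qquad\Big|\Big\langle e_t-\frac{\xi_t}{1+\sigma^2},v\Big\rangle\Big|\le\frac\nu8\|v\| .$$

Take $c=c'/2$. For $N\le e^{cd}$ and large $d$, this event has probability at least $1-\varepsilon$.

On this event $\|\xi_t\|/(1+\sigma^2)\le2/\sigma=\nu/8$, so each query satisfies $|\langle e_t,v\rangle|\le\frac\nu4\|v\|$. The second column of $U_t$ is $(e_t-y_{t,1}h)/y_{t,2}$, where $|y_{t,1}|\le\frac12\le y_{t,2}$. Consequently
$$\|U_t^\top v\|\le2|\langle e_t,v\rangle|+2|\langle h,v\rangle|\le\tfrac34\nu\|v\| .$$
By Lemma B.1(1), the true and idealized losses agree in a neighborhood of every query.

Couple the true execution to the idealized one by keeping $e_t$ when $y_t\in Y$, and redrawing it from the conditioned law otherwise. On the event above nothing is redrawn. By induction over the queries, the two executions coincide.

The output $v$ then satisfies
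$$F(v)=\frac{\gamma_V}2\|v\|^2-\langle e,v\rangle\ge\frac12\|v\|^2-\frac\nu4\|v\|\ge-\nu^2\ge-\varepsilon\Delta_0 .$$
By (10), its excess risk is at least $(1-2\varepsilon)\Delta_0$. An algorithm that outputs an initialization $w$ is covered by taking $v=w/\gamma$, which equals $\mathrm{Loc}(w)$ on the same event.

Excess risk is always nonnegative, so its expectation is at least $(1-\varepsilon)(1-2\varepsilon)\Delta_0\ge\Delta$. This holds on average over $h$, and hence for some fixed $h$. Claim 3 follows. ∎
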